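\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mZ}{\mathcal{Z}}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{One Package Bid Makes Core Pricing\\ Exponentially Harder than Vickrey Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When simple prices clear the main and marginal economies, Vickrey-Clarke-Groves (VCG) payments can be read off compact prices. We ask whether the same is true of bidder-optimal core payments, for $n$ agents with integer valuations over $m$ items. Under gross substitutes it is: we give closed-form equilibrium prices with $O(n(n+m))$ parameters at which each agent's bundle costs exactly its VCG payment. If one agent instead places a single package bid, the VCG outcome still takes polynomial communication, but every bidder-optimal core-selecting auction needs $2^{m^{\Omega(1)}}$ bits for infinitely many market sizes. We also determine the cost of avoiding this. A polynomial-time algorithm finds a core outcome within a factor $\ln(nm)+6$ of the minimum core revenue, while for each fixed $\varepsilon>0$ the lower bound persists for the factor $(1-\varepsilon)\ln(nm)$. Exact bidder-optimal core pricing is similarly hard under gross substitutes and complements, where item prices clear every economy. The lower bounds cover randomized protocols and verification by prices of any form.
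\end{abstract}

\section{Introduction}

Two payment rules dominate the study of combinatorial auctions. The Vickrey-Clarke-Groves (VCG) rule makes truthful bidding optimal. Bidder-optimal core rules charge as little as possible subject to no group of agents being able to offer the seller a better deal, and they have been adopted in spectrum sales~\citep{DR07,DM08,DC12}. Each rule has a counterpart in price theory. VCG payments can be computed from \emph{universal competitive equilibrium} (UCE) prices by applying discounts~\citep{P02,MP07}. Bidder-optimal core payments are what agents pay at \emph{minimal} competitive equilibrium prices~\citep{BO02}.

\citet{LL25} recently showed that the first kind of price is never much more complex than ordinary clearing prices. They obtain UCE prices as a lower envelope of the clearing prices of the main and marginal economies. With $n$ agents and $m$ items, about $n(n+m)$ numbers suffice when item prices clear these economies. They contrast this with earlier linear programs whose dual solutions give VCG payoffs directly, all of which use personalized bundle prices for gross substitutes and beyond~\citep{BVSV02,VSV07}. The contrast raises a basic question. Is that complexity an artifact of the formulations, or are minimal prices inherently more complex than universal ones? Put in terms of auctions, is core pricing cheap whenever Vickrey pricing is?

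We show that the complexity is avoidable under gross substitutes, and becomes inherent as soon as one package bid is added.

Under gross substitutes we give explicit equilibrium prices at which every agent pays its VCG payment with no discount (Theorem~\ref{thm:prices}). A lower envelope lets an agent pay a fee for access to one economy's price list. We let it pay for access to \emph{several} lists and trade each item at the lowest price among them. The number of parameters remains $O(n(n+m))$. Neither a linear family of prices nor a lower envelope of subexponential size can do this (Proposition~\ref{prop:forms}).

Our main result concerns markets in which all agents but one have gross substitutes valuations, and the last wants a single package. The VCG outcome is still computable with polynomially many value queries. We give a polynomial-time algorithm that finds a core outcome with at most $\ln(nm)+6$ times the minimum core revenue (Theorem~\ref{thm:upper}). We then show that the leading term cannot be improved. For every $\varepsilon>0$ there is a $c>0$ such that, for infinitely many sizes, a factor of $(1-\varepsilon)\ln(nm)$ requires $2^{m^c}$ bits of communication (Theorem~\ref{thm:lower}). This holds even if the factor is only required on profiles where the VCG outcome is in the core. On some of these profiles, a core-selecting auction with polynomial communication must collect a logarithmic multiple of the VCG revenue, although no coalition would block the VCG payments.

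The obstacle is not a lack of item prices. With gross substitutes and complements~\citep{SY06}, item prices clear every economy and the construction of Lahaie and Lubin applies. We show that exact bidder-optimal core pricing needs $2^{m^c}$ bits there too, again for infinitely many sizes (Theorem~\ref{thm:gsc}). Their transformation therefore has no general analogue for minimal prices.

\textit{Incentives.} The core is defined with respect to reported valuations, as is usual for core-selecting auctions, and we make no equilibrium claim for our algorithm. The lower bounds hold even when agents follow the protocol obediently.

\textit{Related Work.} \citet{BO02} characterized when VCG payments arise in a competitive equilibrium, and \citet{AM02} showed that they are in the core under gross substitutes. General arguments that turn a protocol transcript into supporting prices~\citep{NS06,S07} then imply that such prices have a short implicit description, as a supremum over all valuations consistent with the transcript. What Theorem~\ref{thm:prices} adds is a closed form.

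The exponential bounds of \citet{NS06} concern domains where the allocation itself is hard to find. \citet{DRV22} prove an exponential bound under gross substitutes, but for dominant-strategy implementation. Core payments are usually computed with an oracle for winner determination with truncated valuations~\citep{DR07,HIKLN18}. \citet{HIKLN18} remark that this oracle might be harder than the original allocation problem, which our results confirm. For explicitly given flow games, testing core membership is coNP-complete~\citep{FZCD02}. We know of no earlier communication bound separating core pricing from VCG pricing.

Our algorithm combines the greedy method for submodular cover~\citep{W82} with the ellipsoid method under approximate separation~\citep{CV02}. Our lower bounds use the idea of multi-peak submodular functions, due to \citet{DV13}. We need a different construction, since the relevant sets can be close to many peaks at once.

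\textit{Outline.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:prices} constructs the prices for substitutes. Section~\ref{sec:upper} gives the algorithm and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:applications} draws consequences for existing approaches, and Section~\ref{sec:conclusion} lists open questions.

\section{The Model}
\label{sec:model}

A seller offers a set $M$ of $m$ indivisible items to a set $N=\{1,\dots,n\}$ of agents with quasi-linear utility. Each valuation $v_i:2^M\to\{0,1,\dots,U\}$ is monotone, with $v_i(\emptyset)=0$. We write $V(T;Z)$ for the maximum total value from allocating the items $Z$ among the agents $T$, and $V(T)=V(T;M)$. For a vector $x$ we write $x(R)=\sum_{j\in R}x_j$. Following \citet{LL25}, we let $N_0=N\cup\{0\}$ and $N^{-j}=N\setminus\{j\}$, so that $N^{-0}$ is the main economy.

\subsection{VCG Payments and the Core}

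An \emph{outcome} is an allocation $(S_1,\dots,S_n)$ together with payments $x\in\reals^N$. For $R\subseteq N$ let
\[
G(R)=V(N\setminus R)-\sum_{i\notin R}v_i(S_i)
\]
be the gain available to the other agents when $R$ is excluded. The allocation is efficient if and only if $G(\emptyset)=0$. In that case the \emph{VCG payment} of agent $j$ is $g_j=G(\{j\})$, which lies in $[0,v_j(S_j)]$.

\begin{definition}
An outcome is in the \emph{core} if $x_i\le v_i(S_i)$ for all $i$ and $x(R)\ge G(R)$ for all $R\subseteq N$. It is \emph{bidder-optimal} if no other core outcome is weakly better for all agents and strictly better for one.
\end{definition}

Core outcomes are efficient. In terms of payoffs $\pi_i=v_i(S_i)-x_i$, the conditions read $\pi\ge0$ and $\pi(R)\le V(N)-V(N\setminus R)$. Core payoffs and revenues therefore do not depend on the choice of efficient allocation. We write $\mu$ for the minimum core revenue. Core payments satisfy $x\ge g$, so if the VCG outcome is in the core, every bidder-optimal outcome has revenue $\mu=g(N)$. If it is not, then $\mu>g(N)$.

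\begin{definition}
Functions $\rho_i:2^M\to\reals_+$ with $\rho_i(\emptyset)=0$ are \emph{competitive equilibrium} (CE) prices for $(S_1,\dots,S_n)$ if each $S_i$ maximizes $v_i-\rho_i$ and the allocation maximizes the revenue $\sum_i\rho_i(S_i)$. They are \emph{Vickrey prices} if in addition $\rho_i(S_i)=g_i$ for all $i$.
\end{definition}

The outcomes that arise by charging CE prices are exactly the core outcomes~\citep{BO02}. In particular, Vickrey prices exist if and only if the VCG outcome is in the core.

\subsection{Valuation Settings}

A set function satisfies \emph{gross substitutes} if, for all item prices $p\le q$ in $\reals^M$ and every bundle $S$ demanded at $p$, some bundle demanded at $q$ contains $\{a\in S:p_a=q_a\}$. We use the following facts; see \citet{KC82}, \citet{AM02} and the survey of \citet{PL17}. Additive functions, unit-demand functions and matroid rank functions satisfy the condition, and adding an additive function preserves it. The indirect utility $u_i(p)=\max_S v_i(S)-p(S)$ of such an agent is submodular in $p$. For a set $T$ of such agents,
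\begin{equation}
\label{eq:dual}
V(T;Z)=\min_{p\in\reals^M_+}\; p(Z)+\sum_{i\in T}u_i(p),
\end{equation}
and an optimal allocation can be found in polynomial time with value queries. Throughout, polynomial means polynomial in $n$, $m$ and $\log U$. The next lemma is standard, and we recall its proof in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:sub}
Among gross substitutes agents, $V(T;Z)$ is submodular in $T$ for each $Z$, and $V(T;M)-V(T;Z)$ is nondecreasing in $T$.
\end{lemma}

We consider two settings beyond gross substitutes.

\paragraph{One Package Bid.} The \emph{local} agents $L=\{1,\dots,n-1\}$ have gross substitutes valuations. Agent $n$ has value $w\ge1$ for any bundle containing a nonempty package $B$, and value zero otherwise. For $T\subseteq L$ we have $V(T\cup\{n\})=\max\{V(T),\,w+V(T;M\setminus B)\}$. Once $(B,w)$ is announced, the VCG outcome can therefore be computed in polynomial time.

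\paragraph{Gross Substitutes and Complements.} The items are split into two known classes $M_1$ and $M_2$, with substitutes within a class and complements across classes. Formally, $Z\mapsto v_i(Z\triangle M_2)$ satisfies gross substitutes for each $i$. Item prices then clear every economy~\citep{SY06,SY15}. After the change of variables $Z\mapsto Z\triangle M_2$, an allocation of all items among $T$ assigns each item of $M_1$ once and each item of $M_2$ exactly $|T|-1$ times. Optimizing over these is a valuated matroid intersection problem~\citep{M96}, so the VCG outcome is again computable in polynomial time with value queries.

\subsection{Protocols}

In a \emph{protocol}, agents write messages that depend on their own valuations and the public transcript, and the transcript determines the outcome. The cost is the worst-case number of bits. This includes iterative auctions with any kind of query.

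\begin{definition}
A protocol has \emph{overcharge} $\alpha$ if it always returns a core outcome, and its revenue is at most $\alpha\,g(N)$ whenever the VCG outcome is in the core.
\end{definition}

Every bidder-optimal core rule has overcharge $1$. A core-selecting protocol whose revenue never exceeds $\alpha\mu$ has overcharge $\alpha$.

We allow two relaxations. A \emph{randomized} protocol must meet the requirements with probability $2/3$ on each profile. In a \emph{verification} protocol, one message specifying an outcome is posted, and each agent accepts or rejects it based on its own valuation. An outcome accepted by all must be in the core. Whenever the VCG outcome is in the core, some message with revenue at most $\alpha\,g(N)$ must be accepted by all. The cost is the message length.

\section{Vickrey Prices for Substitutes}
\label{sec:prices}

In this section all agents have gross substitutes valuations. Fix an efficient allocation that assigns every item. For $j\in N_0$, let $p^{-j}$ attain the minimum in~\eqref{eq:dual} for $V(N^{-j})$. Agent $i$'s \emph{regret} at item prices $p$ is
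\[
\reg_i(p)=u_i(p)-[v_i(S_i)-p(S_i)]\ge0 .
\]
By~\eqref{eq:dual}, the regrets at $p^{-0}$ sum to zero, so each is zero. Also by~\eqref{eq:dual}, for $j\in N$,
\begin{equation}
\label{eq:vcg}
g_j=p^{-j}(S_j)+\sum_{i\ne j}\reg_i(p^{-j})\;\le\;p^{-0}(S_j).
\end{equation}
For nonempty $J\subseteq N_0$, let $p^J$ be the coordinatewise minimum of the vectors $p^{-j}$ with $j\in J$. Define
\begin{equation}
\label{eq:price}
\rho_i(S)=\max\Big\{0,\;\min_{\emptyset\ne J\subseteq N_0\setminus\{i\}}\Big[g_i+p^J(S)-p^J(S_i)+\sum_{j\in J}\reg_i(p^{-j})\Big]\Big\}.
\end{equation}
The agent pays $g_i$ for its assigned bundle. It may then buy access to any of the price lists, each for a fee equal to its regret, and trade at the lowest listed prices. Besides the allocation, the formula involves $(n+1)m$ item prices and $n(n-1)$ fees.

\begin{theorem}
\label{thm:prices}
If all agents have gross substitutes valuations, then~\eqref{eq:price} defines Vickrey prices.
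\end{theorem}

\begin{proof}
Taking $J=\{0\}$ and using~\eqref{eq:vcg} shows that $\rho_i(\emptyset)=0$. The fees are nonnegative and the fee for $j=0$ is zero, so $\rho_i(S_i)=g_i$.

Regret is submodular and nonnegative, so $\reg_i(p\wedge q)\le\reg_i(p)+\reg_i(q)$. Hence for every $J$ and $S$,
\[
\sum_{j\in J}\reg_i(p^{-j})\ge\reg_i(p^J)\ge v_i(S)-p^J(S)-v_i(S_i)+p^J(S_i).
\]
It follows that $\rho_i(S)\ge g_i+v_i(S)-v_i(S_i)$, which says that $S_i$ is demanded.

For the seller, take any allocation $(S_1',\dots,S_n')$ and let $R=\{i:\rho_i(S_i')=0\}$. For $i\notin R$, the bracket in~\eqref{eq:price} is an upper bound on $\rho_i(S_i')$ for every admissible $J$. If $R=\emptyset$, choosing $J=\{0\}$ for all agents bounds the revenue by $g(N)$. Otherwise we choose $J=R$ for every $i\notin R$ and obtain
\begin{align*}
\sum_{i\notin R}\rho_i(S_i')
&\le g(N\setminus R)+p^R(M)-\sum_{i\notin R}p^R(S_i)+\sum_{j\in R}\sum_{i\notin R}\reg_i(p^{-j})\\
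&\le g(N\setminus R)+\sum_{j\in R}\Big[p^{-j}(S_j)+\sum_{i\ne j}\reg_i(p^{-j})\Big]=g(N).
\end{align*}
The second inequality holds because the $S_i$ partition $M$ and $p^R\le p^{-j}$ for $j\in R$. The equality is~\eqref{eq:vcg}.
\end{proof}

An agent can confirm that its bundle is optimal by checking its regret at $n$ item price vectors. We do not claim that~\eqref{eq:price} can be evaluated in polynomial time on an arbitrary bundle. The simpler price forms in the literature do not suffice, as the next result shows. It is proved in Appendix~\ref{app:proofs}.

\begin{proposition}
\label{prop:forms}
(a) A linear space of price functions that contains Vickrey prices for every two-agent gross substitutes profile has dimension at least $2^m-1$.
(b) For even $m$, there is a gross substitutes profile in which no Vickrey prices give every agent a lower envelope, truncated at zero, of fewer than $2^{m/2}-1$ affine functions.
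\end{proposition}

\section{Core Pricing with One Package Bid}
\label{sec:upper}

We now add a package bid. We first write the core as a covering problem, and then solve it by generating constraints greedily.

\subsection{Covering Formulation}

For $R\subseteq L$ let $D(R)=V(L\setminus R;M)-V(L\setminus R;M\setminus B)\ge0$. By Lemma~\ref{lem:sub}, $D$ is nonincreasing.

\begin{lemma}
\label{lem:wins}
If $w\ge D(\emptyset)$, then the VCG outcome is in the core.
\end{lemma}

\begin{proof}
It is efficient to give $B$ to agent $n$ and allocate $M\setminus B$ optimally among $L$. For $R\subseteq L$ we have $D(R)\le w$, so $G(R)=V(L\setminus R;M\setminus B)-\sum_{i\in L\setminus R}v_i(S_i)$. This is submodular in $R$ and vanishes at $\emptyset$, so $G(R)\le g(R)$. Moreover $g_n=D(\emptyset)$, so $G(R\cup\{n\})=G(R)+D(R)\le g(R)+g_n$.
\end{proof}

Assume from now on that $w<D(\emptyset)$, and allocate $M$ optimally among $L$. Agent $n$ receives nothing and pays nothing. For $R\subseteq L$ put
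\[
G_L(R)=V(L\setminus R)-\sum_{i\in L\setminus R}v_i(S_i),\qquad C(R)=D(R)-G_L(R),
\]
and let $\hat g_j=G_L(\{j\})$. Submodularity gives $0\le G_L(R)\le\hat g(R)$. We have $G(R\cup\{n\})=G_L(R)$ and $G(R)=\max\{G_L(R),\,w-C(R)\}$. The core payments are therefore the points of
\[
Q=\{x\in\reals^L:\;x\ge\hat g,\;\;x(R)+C(R)\ge w\text{ for all }R\subseteq L\}
\]
that satisfy $x_j\le v_j(S_j)$ for all $j$. Since $C(L)=0$, we have $\mu\ge w\ge1$. The upper bounds on $x$ can be imposed afterwards.

\begin{lemma}
\label{lem:cap}
If $y\in Q$, then the payments $x_j=\min\{y_j,v_j(S_j)\}$ are in the core.
\end{lemma}

\begin{proof}
We have $x\ge\hat g$ because $\hat g_j\le v_j(S_j)$. Since $C(R)=\sum_{i\in L\setminus R}v_i(S_i)-V(L\setminus R;M\setminus B)$, deleting an agent $j$ from $R$ raises $C$ by at most $v_j(S_j)$. With $R'=\{j\in R:x_j=y_j\}$, this gives $x(R)+C(R)\ge y(R')+C(R')\ge w$.
\end{proof}

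\subsection{Greedy Constraint Generation}

The values of $C$ can be far larger than $w$, so we run the greedy method on a capped version. Introduce a fictitious agent $\ast$ with additive value $w$ for each item of $B$, and let
\begin{align*}
\bar C(R)&=w|B|+\sum_{i\in L\setminus R}v_i(S_i)-V((L\setminus R)\cup\{\ast\})\\
&=\min_{Y\subseteq B}\Big[w|B\setminus Y|+\sum_{i\in L\setminus R}v_i(S_i)-V(L\setminus R;M\setminus Y)\Big].
\end{align*}
By the first expression, $\bar C$ is supermodular and computable in polynomial time. By the second,
\begin{equation}
\label{eq:cbar}
\bar C(\emptyset)\le mw,\qquad \min\{C(R),\,w-G_L(R)\}\le\bar C(R)\le C(R).
\end{equation}

\begin{algorithm}[t]
\SetAlgoNoLine
\KwIn{Strictly positive payments $x\ge\hat g$.}
\KwOut{A violated constraint of $Q$, or acceptance.}
$R_0\leftarrow\emptyset$\;
\For{$k=1,\dots,|L|$}{
Choose $j\in L\setminus R_{k-1}$ maximizing $[\bar C(R_{k-1})-\bar C(R_{k-1}\cup\{j\})]/x_j$\;
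$R_k\leftarrow R_{k-1}\cup\{j\}$\;
\lIf{$x(R_k)+C(R_k)<w$}{\Return the constraint for $R_k$}
}
\Return accept\;
\caption{Greedy Core Test}
\label{alg:test}
\end{algorithm}

\begin{lemma}
\label{lem:greedy}
Let $\beta=\lceil\ln(nm)\rceil+3$. If Algorithm~\ref{alg:test} accepts $x$, then the vector $y_j=\beta x_j+w/n$ lies in $Q$.
\end{lemma}

\begin{proof}
Clearly $y\ge\hat g$, and the constraint for $\emptyset$ holds because $C(\emptyset)=D(\emptyset)>w$. Acceptance, \eqref{eq:cbar} and $x(R_k)\ge G_L(R_k)$ together give $x(R_k)+\bar C(R_k)\ge w$ for all $k\ge0$.

Fix a nonempty $R^*\subseteq L$. Let $\xi=x(R^*)$ and $A=C(R^*)+\xi$, so that $A\ge D(R^*)\ge0$. For every $R$,
\[
\bar C(R\cup R^*)\le C(R\cup R^*)\le D(R\cup R^*)\le D(R^*)\le A.
\]
Put $\Gamma_k=\bar C(R_k)-A$. Then $\Gamma_0\le mw$ and $\Gamma_{|L|}\le0$. Suppose that $\Gamma_{k-1}>0$. By supermodularity, the decreases in $\bar C$ from adding single members of $R^*\setminus R_{k-1}$ to $R_{k-1}$ sum to at least $\Gamma_{k-1}$. The agent $j$ chosen in step $k$ thus has ratio at least $\Gamma_{k-1}/\xi$, and
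\begin{equation}
\label{eq:decay}
\Gamma_k\le\Gamma_{k-1}(1-x_j/\xi).
\end{equation}
Let $k$ be the first index with $\Gamma_k\le\xi+w/n$. We claim that
\[
x(R_k)+\Gamma_k\le\xi\ln(nm)+2\xi+w/n.
\]
This is clear if $k=0$. Otherwise~\eqref{eq:decay} yields $w/n<\Gamma_{k-1}\le mw\exp(-x(R_{k-1})/\xi)$, so $x(R_{k-1})\le\xi\ln(nm)$. Let $j$ be the agent added in step $k$. If $x_j\le\xi$, the claim follows from the choice of $k$. If $x_j>\xi$, then~\eqref{eq:decay} and $\Gamma_{k-1}>\xi$ give $x_j+\Gamma_k\le\xi$, and the claim follows again. Therefore
\[
w\le x(R_k)+\Gamma_k+A\le C(R^*)+\beta\xi+w/n\le C(R^*)+y(R^*).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:upper}
With gross substitutes agents and one package bid, a deterministic polynomial-time algorithm using value queries finds a core outcome with revenue at most $(\ln(nm)+6)\mu$.
\end{theorem}

\begin{proof}
If $w\ge D(\emptyset)$, return the VCG outcome, which has revenue $\mu$ by Lemma~\ref{lem:wins}. Otherwise let $\delta=1/(3n\beta)$, and for $z\ge0$ let
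\[
Q_z=\{x\in Q:\;x_j\ge\hat g_j+\delta\text{ for all }j,\;\;x(L)\le z\}.
\]
Run the ellipsoid method on $Q_z$, checking the explicit constraints first and then calling Algorithm~\ref{alg:test}. Every cut is valid for $Q_z$. In polynomial time the method either finds an accepted point or certifies that $Q_z$ has volume less than $\delta^{|L|}$~\citep[Theorem~3.2.1]{GLS88}. If $z\ge\mu+2n\delta$, the second alternative is impossible, since $Q_z$ contains $x^*+[\delta,2\delta]^L$ for a minimum-revenue core point $x^*$.

Bisection on $z\in[0,nU+1]$ to accuracy $n\delta$ therefore produces an accepted $x$ with $x(L)\le\mu+3n\delta=\mu+1/\beta$. Lemmas~\ref{lem:greedy} and~\ref{lem:cap} turn it into core payments of total at most $\beta\mu+1+w\le(\beta+2)\mu$.
\end{proof}

\section{Communication Lower Bounds}
\label{sec:lower}

We reduce from set disjointness, in which $t\ge2$ players hold subsets $X_1,\dots,X_t$ of a set $\mZ$ of indices.

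\begin{lemma}
\label{lem:reduction}
Suppose that each input $(X_1,\dots,X_t)$ defines a profile in which every valuation depends on at most one $X_i$. Suppose also that there is a number $\mu_0$ such that:
\begin{enumerate}
\item[(i)] if the $X_i$ are pairwise disjoint, the VCG outcome is in the core and has revenue $\mu_0$;
\item[(ii)] if the $X_i$ have a common element, then $\mu>\alpha\mu_0$.
\end{enumerate}
Then every deterministic, randomized or verification protocol with overcharge $\alpha$ costs $\Omega(|\mZ|/(t\log t))$ bits.
\end{lemma}

\begin{proof}
Comparing the revenue with $\alpha\mu_0$ distinguishes (i) from (ii). This requires $\Omega(|\mZ|/(t\log t))$ bits even with bounded error~\citep{CKS03}.

For verification we use the counting argument in \citet{N02}. Consider the $t^{|\mZ|}$ inputs that partition $\mZ$. Each accepts some message with revenue at most $\alpha\mu_0$. The inputs accepting such a message form a product set with no input of type (ii). For each index there is thus a player who never holds it within this product set, so the set contains at most $(t-1)^{|\mZ|}$ partitions. At least $(t/(t-1))^{|\mZ|}\ge e^{|\mZ|/t}$ messages are needed.
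\end{proof}

In our markets, excluding a set $J$ of winners frees items that other agents can use as replacements. A supermodular function $H(J)$ measures how far an agent falls short with these items. We want $H$ to be small on privately chosen sets, called peaks, and to stay large on unrelated sets of logarithmically greater size.

\subsection{Shortfall Functions}

Fix $\eta\in(0,1/10]$ and let $s$ be a sufficiently large prime. Asymptotic notation refers to $s\to\infty$. Set
\[
\tau=\frac{\ln s}{\eta},\quad d=\lceil s^{1/4}\rceil,\quad \Lambda=\Big\lceil\frac{8\tau}{\eta}\Big\rceil,\quad \sigma=\Big\lfloor\frac{(\tau-1)s}{1+3\eta}\Big\rfloor,\quad \nu=s^5,\quad w=\sigma\nu .
\]
Let $W=\mathbf{F}_s\times\mathbf{F}_s$. A \emph{peak} is the graph of a polynomial over $\mathbf{F}_s$ of degree less than $d$. Each peak has $s$ points, and two peaks share fewer than $d$. Let $\mZ$ consist of the $s^{d-1}$ such polynomials with constant term zero. The \emph{peaks of index} $z\in\mZ$ are the graphs of $z+a$ for $a\in\mathbf{F}_s$. They partition $W$, and every peak has exactly one index.

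A set $J\subseteq W$ is \emph{near} a peak $P$ if $|J\cap P|>\eta s/2$. A set near $\Lambda$ peaks has at least $\Lambda\eta s/2-\Lambda^2d>2\tau s$ points. Consequently,
\begin{equation}
\label{eq:near}
\text{a set with at most $2\tau s$ points is near fewer than $\Lambda$ peaks.}
\end{equation}

\begin{lemma}
\label{lem:peaks}
There is an integer $r$ with $w\le r\le s^{7+1/\eta}$ such that, for every family $\mF$ of peaks, some nonincreasing supermodular function $H:2^W\to\{0,\dots,r\}$ satisfies:
\begin{enumerate}
\item[(a)] $H(\emptyset)=r$, and $H(P)\le s^4$ for all $P\in\mF$;
\item[(b)] $H(J)\ge w$ whenever $|J|\le\sigma$ and $J$ is near no peak of $\mF$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a function $e^{-\Phi}$ that is supermodular on small sets, and then truncate and round it. For distinct $a,a'\notin J$, write $\Delta_aF(J)=F(J\cup\{a\})-F(J)$ and $\Delta_{aa'}=\Delta_a\Delta_{a'}$.

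\emph{A single peak.} Let $b=\lceil\eta s\rceil$ and $\lambda=(1+2\eta)/s$. Define $\theta_k=\lambda$ for $k\le b$ and $\theta_{k+1}=\theta_k+\theta_k^2$ for $k\ge b$. Let $\varphi(k)=\sum_{0\le l<k}(\theta_l-\lambda)$. For $k\ge b$ we have $1/\theta_{k+1}=1/\theta_k-1/(1+\theta_k)$. Since $1/\theta_k$ stays positive, fewer than $(1+\eta/4)/\lambda\le(1-5\eta/4)s$ indices $k\ge b$ have $\theta_k\le\eta/4$. At least $\eta s/4-1$ indices $k<s$ thus have $\theta_k>\eta/4$. This gives $\varphi(s)=\Omega(s)$, and in particular $\varphi(s)\ge\tau$.

\emph{Overlapping peaks.} Let $\chi(k)=\max\{0,2k/b-1\}$ and define
\[
\Xi(J)=\lambda^2\sum_{\{P,P'\}}\chi(|J\cap P|)\,\chi(|J\cap P'|)\binom{|J\cap P\cap P'|}{2},
\]
where the sum is over pairs of distinct peaks in $\mF$. Each factor is nonnegative, nondecreasing and supermodular in $J$. For two such functions, expanding the product gives $\Delta_{aa'}(FF')(J)\ge F(J)\,\Delta_{aa'}F'(J)\ge0$. Suppose that exactly $\ell$ peaks $P\in\mF$ contain both $a$ and $a'$ and have $|J\cap P|\ge b$. Each pair of them contributes at least $\lambda^2$, so
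\begin{equation}
\label{eq:xi2}
\Delta_{aa'}\Xi(J)\ge\lambda^2\binom{\ell}{2}.
\end{equation}
Only peaks that $J$ is near contribute to $\Xi(J)$. By~\eqref{eq:near}, for $|J|\le2\tau s$,
\begin{equation}
\label{eq:xi1}
0\le\Xi(J)\le\lambda^2\Lambda^2(2/\eta)^2d^2\le\eta/s .
\end{equation}

\emph{Supermodularity.} Let $\gamma=\lambda+\eta/s=(1+3\eta)/s$ and
\[
\Phi(J)=\gamma|J|+\sum_{P\in\mF}\varphi(|J\cap P|)-\Xi(J).
\]
For $|J|+1\le2\tau s$, the bound~\eqref{eq:xi1} gives
\begin{equation}
\label{eq:first}
\Delta_a\Phi(J)\ge\lambda+\sum_{P\in\mF:\,a\in P}(\theta_{|J\cap P|}-\lambda).
\end{equation}
Let $\Theta$ be the sum of $\theta_{|J\cap P|}-\lambda$ over the $\ell$ peaks counted in~\eqref{eq:xi2}. Then $A=\Delta_a\Phi(J)$ and $A'=\Delta_{a'}\Phi(J)$ are both at least $\lambda+\Theta$. Each of the $\ell$ peaks contributes $\theta_{|J\cap P|}^2$ to the second difference of $\sum_P\varphi(|J\cap P|)$, and the other peaks contribute zero. Since $\ell-\binom{\ell}{2}\le1$,
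\[
\Delta_{aa'}\Phi(J)\le\ell\lambda^2+2\lambda\Theta+\Theta^2-\lambda^2\binom{\ell}{2}\le(\lambda+\Theta)^2\le AA'.
\]
Using $e^y-1\ge y$ three times, we conclude that
\[
\Delta_{aa'}e^{-\Phi}(J)=e^{-\Phi(J)-A-A'}\Big[(e^A-1)(e^{A'}-1)+e^{-\Delta_{aa'}\Phi(J)}-1\Big]\ge0 .
\]

\emph{Truncation.} Let $h(J)=\max\{0,e^{-\Phi(J)}-e^{-\tau}\}$ if $|J|\le2\tau s$, and $h(J)=0$ otherwise. By~\eqref{eq:first}, $\Phi$ is increasing and $\Phi(J)\ge|J|/s$ on sets of size at most $2\tau s$. So $h$ is nonincreasing and vanishes when $|J|\ge\tau s$, where $\Delta_{aa'}h(J)=0$. When $|J|<\tau s$, all four sets in $\Delta_{aa'}h(J)$ have size at most $2\tau s$. The difference is then nonnegative, because a nondecreasing convex function of a monotone supermodular function is supermodular. Thus $h$ is supermodular.

For $P\in\mF$ we have $\Phi(P)\ge\varphi(s)\ge\tau$, so $h(P)=0$. For $J$ as in (b) we have $\Phi(J)=\gamma|J|\le\tau-1$, so $h(J)\ge e^{-\tau}$.

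\emph{Rounding.} Set $H(J)=\lfloor we^{\tau}h(J)\rfloor+(s^2-|J|)^2$, which is nonincreasing. The floor lowers a second difference by less than $2$ and the square adds $2$, so $H$ is supermodular. The value $r=H(\emptyset)=\lfloor w(e^\tau-1)\rfloor+s^4$ does not depend on $\mF$. It lies in the stated range because $e^\tau=s^{1/\eta}$ and $w\le\tau s^6$. Properties (a) and (b) follow from those of $h$.
\end{proof}

Given $X_i\subseteq\mZ$, let $H_i$ be the function for the family of all peaks with index in $X_i$. We realize it with items, using the standard passage from an integer polymatroid to a matroid~\citep{H74}. Create disjoint sets $E_{ij}$ of $r$ items for $j\in W$, and write $E_{iJ}=\bigcup_{j\in J}E_{ij}$. The function $r-H_i$ is integer, nondecreasing, submodular and zero at $\emptyset$. Hence
\[
\rk_i(Z)=\min_{J\subseteq W}\big[\,r-H_i(J)+|Z\cap E_{i,W\setminus J}|\,\big]
\]
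is a matroid rank function, and $\rk_i(E_{iJ})=r-H_i(J)$. Create a further set $B_i$ of $r$ items. Adding these freely and truncating gives another matroid rank function,
\[
f_i(Z)=\min\{r,\;\rk_i(Z)+|Z\cap B_i|\}.
\]

\subsection{One Package Bid}

\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds for infinitely many sizes $n\le m$, with $U=m^2$. With gross substitutes agents and one package bid, every deterministic, randomized or verification protocol with overcharge $(1-\varepsilon)\ln(nm)$ costs at least $2^{m^c}$ bits.
\end{theorem}

\begin{proof}
Choose $\eta$ so that $(1+3\eta)(1+14\eta)(1-\varepsilon)<1$, and let $t=2\sigma$. The market has the items $E_{ij}$ and $B_i$ for $i\le t$ and $j\in W$, and the following agents.
\begin{itemize}
\item Each \emph{holder} $j\in W$ has additive value $w$ per item on $\bigcup_iE_{ij}$.
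\item Each \emph{incumbent} $i\le t$ has valuation $f_i$.
\item The package bidder has value $w$ for $B=\bigcup_iB_i$.
\end{itemize}
We call the holders and incumbents \emph{winners}. For each winner we add one \emph{token} item, for which it has additive value $2\nu$. A final agent, the \emph{rival}, has unit demand with value $\nu$ for any token. All agents except the package bidder satisfy gross substitutes.

Give each holder its items, each incumbent $B_i$, and each winner its token. Every winner then has its maximum value. We claim that if $R$ is a nonempty set of winners, with holders $J$, then
\begin{equation}
\label{eq:gain}
G(R)=\nu+\max\Big\{0,\;w-\sum_{\text{incumbents }i\notin R}H_i(J)\Big\}.
\end{equation}
The tokens form a separate market, in which the rival gains $\nu$ from a freed token. Among the other items, a gain requires serving the package bidder, and it is lost if a remaining holder gives up an item. Otherwise, the best that a remaining incumbent $i$ can get is $E_{iJ}$, at a loss of $H_i(J)$. This proves~\eqref{eq:gain}.

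Excluding the rival, or excluding no winner, removes the first term of~\eqref{eq:gain}. Excluding the package bidder removes the second. As $H_i(\emptyset)\ge w$, we have $G(R)=0$ whenever $R$ contains no winner. In particular the allocation is efficient.

Suppose that the $X_i$ are pairwise disjoint, and that $R$ contains at most $\sigma$ winners. Each peak belongs to the family of at most one incumbent. By~\eqref{eq:near}, fewer than $\Lambda\le\sigma$ incumbents have a peak that $J$ is near. Since $t=2\sigma$, some incumbent outside $R$ has no such peak, and its shortfall is at least $w$. The second term of~\eqref{eq:gain} therefore vanishes. It follows that every winner has VCG payment $\nu$ and that $G(R)\le g(R)$. If $R$ contains more than $\sigma$ winners, then $G(R)\le\nu+w=(\sigma+1)\nu\le g(R)$. The VCG outcome is thus in the core, with revenue $\mu_0=(s^2+t)\nu$.

Suppose instead that an index $z$ lies in every $X_i$. Each peak $P$ of index $z$ has $G(P)\ge w-ts^4=w(1-2/s)$. These $s$ peaks are disjoint and core payments are nonnegative, so $\mu\ge(s-2)w$. Hence
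\[
\frac{\mu}{\mu_0}\ge\frac{(s-2)\sigma}{s^2+2\sigma}=(1-o(1))\frac{\tau}{1+3\eta}.
\]
The market has $n=s^2+t+2\le s^3$ agents and $m=s^2+t+tr(s^2+1)\le s^{11+1/\eta}$ items, and all values are at most $m^2$. So $\ln(nm)\le(1+14\eta)\tau$, and $\mu/\mu_0>(1-\varepsilon)\ln(nm)$ for large $s$.

Lemma~\ref{lem:reduction} now gives a cost of $\Omega(s^{d-1}/(t\log t))$, which exceeds $2^d$ for large $s$. With $c=1/(44+4/\eta)$ we have $m^c\le d$.
\end{proof}

\subsection{Gross Substitutes and Complements}

\begin{theorem}
\label{thm:gsc}
There is a $c>0$ such that the following holds for infinitely many sizes $n\le m$, with $U=m^2$. Under gross substitutes and complements, every deterministic, randomized or verification protocol with overcharge $1$ costs at least $2^{m^c}$ bits. In particular, so does every protocol that finds a bidder-optimal core outcome.
\end{theorem}

\begin{proof}
Take $\eta=1/10$ and $t=\lfloor r/\nu\rfloor\ge\sigma$. We use the items $E_{ij}$ and $B_i$ again, with the following agents.
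\begin{itemize}
\item Each \emph{holder} $j\in W$ has additive value $1$ per item on $\bigcup_iE_{ij}$.
\item Each \emph{keeper} $i\le t$ has additive value $1$ per item on $B_i$.
\item Each \emph{entrant} $i\le t$ has valuation $Z\mapsto\min\{\rk_i(Z),|Z\cap B_i|\}$.
\end{itemize}
Each holder and keeper also has additive value $2r$ for its own token. A unit-demand rival values holders' tokens at $r$ and keepers' tokens at $r-w$.

Let $M_2=\bigcup_iB_i$. Replacing $Z$ by $Z\triangle M_2$ turns entrant $i$'s valuation into
\[
\min\{\rk_i(Z),\,r-|Z\cap B_i|\}=f_i(Z)-|Z\cap B_i|,
\]
which satisfies gross substitutes. The other valuations are additive or are unit-demand on $M_1$. The profile therefore belongs to the setting.

An entrant gains at most $1$ per item. In any economy it is thus optimal to leave the holders and keepers who are present with their items and tokens. We fix this allocation in the main economy. If $R$ consists of holders $J$ and keepers $I$, then $G(R)$ equals $\sum_{i\in I}(r-H_i(J))$ plus the rival's value for the best freed token. Also excluding entrants or the rival cannot increase it. For every input, the VCG payments are therefore $r$ for holders, $r-w$ for keepers and zero for the others. Let $\mu_0$ be their sum.

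The core constraints with $J=\emptyset$ hold at these payments. For $J\ne\emptyset$,
\begin{equation}
\label{eq:gsc}
G(R)-g(R)=\sum_{i\in I}(w-H_i(J))-r(|J|-1).
\end{equation}
Suppose that the $X_i$ are pairwise disjoint. If $|J|>\sigma$, the sum is at most $tw\le r\sigma\le r(|J|-1)$. If $|J|\le\sigma$, term $i$ can be positive only when $J$ is near one of the peaks of entrant $i$. If there is such a term, then $|J|-1>\eta s/2-1\ge\Lambda$, while by~\eqref{eq:near} the sum is at most $\Lambda w\le\Lambda r$. In all cases~\eqref{eq:gsc} is nonpositive, so the VCG outcome is in the core.

Suppose instead that $z$ lies in every $X_i$. Let $J$ be a peak of index $z$ and let $I$ contain all keepers. The sum in~\eqref{eq:gsc} is at least $t(w-s^4)\ge r\sigma/4>rs$, since $\sigma/s\to\infty$. The VCG outcome is then outside the core, and $\mu>\mu_0$.

The numbers $t$, $n$ and $m$ are bounded by a fixed power of $s$, with $n\le m$ and all values at most $m^2$. Lemma~\ref{lem:reduction} with $\alpha=1$ completes the proof as before.
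\end{proof}

\section{Applications}
\label{sec:applications}

The following consequences hold in both settings of Section~\ref{sec:lower}, for the sizes given there.

\subsection{Auctions Without Discounts}

Consider any language for describing prices that can express Vickrey prices whenever they exist. It yields a verification protocol with overcharge $1$. The message consists of prices and an allocation that maximizes revenue at them, and each agent accepts if it demands its bundle. An allocation takes $O(m\log n)$ bits, so some price descriptions must have $2^{m^c}-O(m\log n)$ bits. This applies to the final prices of any auction that ends in a competitive equilibrium and charges those prices, if it reaches the VCG outcome whenever that outcome is in the core. Under gross substitutes and complements, UCE prices have only $O(n(n+m))$ parameters~\citep{LL25}. Allowing discounts thus gives an exponential saving, even on profiles where Vickrey prices exist.

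\subsection{Oracles for the Core}

Algorithms for core payments call an oracle that maximizes welfare for the truncated valuations $\max\{0,v_i-\pi_i\}$~\citep{DR07,HIKLN18}. When $\pi$ is the vector of VCG payoffs, this maximum is at most $g(N)$ exactly when the VCG outcome is in the core. One call therefore distinguishes the two cases in our reductions. Implementing the oracle takes $2^{m^{\Omega(1)}}$ bits, although $V(T)$ can be found with polynomial communication for each coalition $T$. The same bound applies to testing the agents-are-substitutes condition of \citet{BO02}, which states that the VCG outcome is in the core.

\section{Conclusion}
\label{sec:conclusion}

VCG payments depend on $n+1$ economies, while core payments depend on all $2^n$. Under gross substitutes, the prices of the first $n+1$ control the rest, and this gives closed-form Vickrey prices. One package bid is enough to break that control. The best overcharge attainable with polynomial communication then has leading term $\ln(nm)$ in the worst case.

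Three questions remain. We do not know whether gross substitutes always admit compact Vickrey prices that can also be evaluated in polynomial time on every bundle. Under gross substitutes and complements we have ruled out only exact core pricing, and the best approximation factor is open. Finally, our hard instances use very large packages and many agents, so it would be useful to know the optimal tradeoff between communication and overcharge for small packages.

\appendix
\section{Omitted Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
We show that
\[
V(T\cap T';Z\cup Z')+V(T\cup T';Z\cap Z')\le V(T;Z)+V(T';Z').
\]
Let $p$ and $p'$ attain~\eqref{eq:dual} for the two terms on the right. Bound the terms on the left using $p\wedge p'$ and $p\vee p'$ respectively, and compare contributions. For an agent in both $T$ and $T'$, use the submodularity of $u_i$. For an agent in just one, use that $u_i$ is nonincreasing. An item in both $Z$ and $Z'$ contributes equally to the two sides. An item in just one contributes the smaller of its two prices on the left.

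Taking $Z=Z'$ gives the first claim of the lemma. Taking $T\subseteq T'$ and $Z'=M$ gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forms}]
(a) Fix a nonempty $Y\subseteq M$. Let $v_1(S)=2|S\cap Y|$, and let $v_2(S)$ be $1$ if $S$ meets $Y$ and $0$ otherwise. Agent 1 wins $Y$, and the VCG payments are $(1,0)$. At Vickrey prices, the demand conditions give $\rho_2\ge v_2$ and $\rho_1(Y)\ge1$. No allocation has revenue above $1$, so $\rho_2\le1$, and $\rho_2(S)=0$ for $S$ disjoint from $Y$. Hence $\rho_2=v_2$. The $2^m-1$ functions obtained by varying $Y$ are linearly independent.

(b) Split $M$ into pairs $S_1,\dots,S_{m/2}$. Agent $j\le m/2$ has additive value $2$ per item on $S_j$. One more agent values a bundle at the number of pairs it meets, which is a matroid rank function $v$. This agent wins nothing, and every other agent pays $1$. Let $\rho$ be its price function. Its demand condition gives $\rho\ge v$. The seller's condition gives $\rho(S_R)\le|R|$, where $S_R=\bigcup_{j\in R}S_j$. So $\rho(S_R)=|R|$.

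Suppose that $\rho$ is a lower envelope truncated at zero. Every affine piece is then at least $v$ on nonempty bundles, and for each nonempty $R$ some piece equals $|R|$ at $S_R$. Removing one item from $S_R$ leaves $v$ unchanged, and adding one raises $v$ by $1$. The slopes of this piece are thus at most $0$ on $S_R$ and at least $1$ elsewhere. The $2^{m/2}-1$ nonempty sets $R$ therefore require distinct pieces.
\end{proof}

\end{document}
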